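# Never Less Than Log-Gaussian: How Far ResNets Can Be Balanced at Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the depth $d$ of a ReLU ResNet is proportional to its width $n$, the size of its output at initialization is random. The Balanced ResNets of Li, Nica and Roy reduce this randomness exponentially by freezing a random sign into each neuron. We determine how far such modifications can go. Let $\alpha$ be the skip coefficient, and let each branch be *any* nondegenerate positively homogeneous map of unit median gain, followed by Gaussian weights. We prove that every limit law of the centered log squared norm contains an independent Gaussian summand of variance $2(1-\alpha^4)\lim d/n$. This is the variance of a linear network, so no such nonlinear architecture does better. For ReLU branches with $n$ neurons and general frozen input weights, we find the exact optimum. It is attained by subtracting the mean across neurons and alternating the sign between layers, which removes more than 84% of the gap between Balanced and linear ResNets. Closing the gap takes asymptotically $2n$ ReLU neurons per branch.

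## 1 Introduction

Finite-width fluctuations in a deep network accumulate with depth. Hanin and Nica [1] showed that they produce a log-Gaussian scale factor in fully connected ReLU networks when $d/n$ converges. Li, Nica and Roy [2] extended this picture to ResNets, conditionally on a conjecture about the hidden layers. They found that skip connections correlate the activity of different layers, which inflates the variance. Their Balanced ResNet removes the correlation with independent frozen signs. For equal skip and branch coefficients, the variance of the log squared norm falls from about $5.44\,d/n$ to $2.25\,d/n$.

Zero correlation need not be optimal. Because of the skip connection, a branch sees a vector that remembers the noise of earlier layers, and a well-designed branch could cancel that noise. How much can be cancelled?

Without skip connections the question is easy, since each Gaussian matrix contributes an independent $\chi^2$ factor to the squared norm. With skip connections that factorization fails. Existing work analyzes particular designs:

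- Concatenated ReLUs [3], which underlie looks-linear initialization [4], preserve norms by doubling the number of neurons.
- Shaped activations [5] approach the linear variance by letting the nonlinearity vanish.
- Gadhikar and Burkholz [6] make residual blocks exactly isometric by giving up independent Gaussian weights.
- Kogler, Schwarz and Kittle [7] prove a fixed-width central limit theorem for feedforward leaky ReLU networks. They tune the mean to zero and handle the remaining fluctuations by resampling.

We know of no earlier sharp lower bound across residual architectures. Our contributions are the following.

- We prove a **universal lower bound**. The log-Gaussian factor of a linear ResNet survives as an independent factor under every nondegenerate homogeneous branch. The branches may be deep, discontinuous and different in each layer.
- We identify the **optimal ReLU ResNet** with $n$ neurons per branch, as well as the best and worst sign patterns. Balanced ResNets are strictly suboptimal.
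- We show that **doubling the number of ReLU neurons is necessary** to reach the universal bound.

The main tool is a dimension-free mixing estimate that requires no regularity of the branch. The conjecture of [2] is not used.

## 2 Main Results

Fix $\alpha,\lambda\in(0,1)$ with $\alpha^2+\lambda^2=1$; other positive coefficients reduce to this case by rescaling. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $|\cdot|$ be the Euclidean norm. For a normalized input and a Gaussian first layer, we study
$$
z^0\sim\gamma,\qquad z^{\ell+1}=\alpha z^\ell+\frac{\lambda}{\sqrt n}W^{\ell+1}\Phi_\ell(z^\ell)\quad(0\le \ell<d),\qquad z^{\rm out}=\frac1{\sqrt n}W^{\rm out}z^d. \tag{1}
$$
The weights are i.i.d. $\mathcal N(0,1)$. Each **branch** $\Phi_\ell:\mathbb R^n\to\mathbb R^{m_\ell}$ is measurable and satisfies $\Phi_\ell(tz)=t\Phi_\ell(z)$ for $t>0$. As in [2],
$$
z^{\rm out}\overset{d}{=}e^{G/2}\vec Z,\qquad G:=\ln(|z^d|^2/n),
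$$
where $\vec Z$ is standard Gaussian and independent of $G$. All limits are taken with $n\to\infty$ and $d/n\to\tau\in(0,\infty)$.

The **gain** of a branch is $S_\ell(y):=|\Phi_\ell(y)|^2/n$. We call a sequence of networks **admissible** if the following two conditions hold.

- **(A1)** For some constant $K\ge2$, all large $n$ and all $\ell$, we have $\gamma(1/K<S_\ell<K)\ge1-n^{-3}$.
- **(A2)** A median of $S_\ell$ under $\gamma$ tends to $1$, uniformly in $\ell$.

The first condition says that branches rarely die or explode. The second fixes the meaning of $\lambda$. Put
$$
v_{\rm lin}:=2(1-\alpha^4)=2\lambda^4+4\alpha^2\lambda^2 .
$$
Informally, $G$ is always **the Gaussian of a linear network plus independent noise**.

**Theorem 1.** *For admissible networks, every subsequence has a further subsequence along which, for suitable constants $\mu_n$, one of the following holds.*

1. *$(G-\mu_n)/s_n\Rightarrow\mathcal N(0,1)$ for some $s_n\to\infty$.*
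2. *$G-\mu_n\Rightarrow X+Y$, where $X\sim\mathcal N(0,\tau v_{\rm lin})$ and $Y$ is independent of $X$.*

The statement is modelled on Hájek's convolution theorem in statistics [8]. It is sharp, because $\Phi_\ell(z)=z$ gives $Y=0$. In general $Y$ need not be Gaussian. For example, $Y$ takes two values if $\Phi_0(z)=(1+\mathbf 1\{z_1,z_2>0\})z$ and all other branches are the identity.

**Remark.** Orthogonal skip connections $\alpha O_\ell z^\ell$ are covered too. Set $Q_0=I_n$ and $Q_{\ell+1}=O_\ell Q_\ell$. Then $Q_\ell^\top z^\ell$ satisfies (1) with branches $\Phi_\ell(Q_\ell\,\cdot)$. This change preserves the hypotheses of all our results.

### 2.1 The Optimal ReLU ResNet

Let $\varphi_+(x)=\max(x,0)$. By a **ReLU ResNet** we mean (1) with
$$
\Phi_\ell(z)=\sqrt2\,\varphi_+(U_\ell z),\qquad U_\ell\in\mathbb R^{m_\ell\times n},\qquad \|U_\ell\|_F^2=n,\qquad \max_\ell\|U_\ell\|_{\rm op}^2=o(n/\ln n). \tag{2}
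$$
The Frobenius condition makes the mean gain equal to $1$. The last condition asks only that the stable rank grow faster than $\ln n$. Vanilla ResNets have $U_\ell=I_n$, and Balanced ResNets have diagonal sign matrices. We discard zero rows and write the others as $\sqrt{w_{\ell i}}\,u_{\ell i}$ with $|u_{\ell i}|=1$.

For standard Gaussians $Z,Z'$ with correlation $t$, the formula of Cho and Saul [9] gives
$$
J(t):=\operatorname{Cov}\big(2\varphi_+(Z)^2,2\varphi_+(Z')^2\big)=2t^2+\frac2\pi\Big(3t\sqrt{1-t^2}+(1+2t^2)\arcsin t\Big)=\sum_{k\ge1}a_kt^k .
$$
Since $J''(t)=4+\frac8\pi\arcsin t$, all $a_k$ are nonnegative, and $a_2=2$ is the only nonzero even coefficient. Moreover,
$$
a_1=\frac8\pi,\qquad a_3=\frac4{3\pi},\qquad \sum_{k\text{ odd}}a_k=3,\qquad\sum_{k\text{ odd}}ka_k=4 .
$$
With $b_k:=(1-\alpha^k)/(1+\alpha^k)$, define
$$
v_{\rm opt}:=v_{\rm lin}+\lambda^4\sum_{k\ge3}a_kb_k,\qquad
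v_{\rm alt}:=v_{\rm lin}+\lambda^4\sum_{k\text{ odd}}a_kb_k,\qquad
v_{\rm van}:=v_{\rm lin}+\lambda^4\sum_{k\text{ odd}}\frac{a_k}{b_k}.
$$

**Theorem 2.** *Every ReLU ResNet satisfies $(G-\mu_n)/\sigma_n\Rightarrow\mathcal N(0,1)$ for some $\mu_n=O(\sigma_n^2)$, where*
$$
\sigma_n^2=\frac{\lambda^4}{n^2}\sum_{\ell,\ell'=0}^{d-1}\sum_{i,j}w_{\ell i}w_{\ell'j}\,J\big(\alpha^{|\ell-\ell'|}\,u_{\ell i}\cdot u_{\ell'j}\big). \tag{3}
$$

*(a) If all $U_\ell$ are orthogonal, then $\tau v_{\rm alt}-o(1)\le\sigma_n^2\le\tau v_{\rm van}+o(1)$. The lower bound is attained by $U_\ell=(-1)^\ell I_n$, and the upper bound by $U_\ell=I_n$.*

*(b) If all $m_\ell\le n$, then $\sigma_n^2\ge\tau v_{\rm opt}-o(1)$. This is attained by*
$$
U_\ell=(-1)^\ell\sqrt{\tfrac n{n-1}}\Big(I_n-\tfrac1n\mathbf 1\mathbf 1^\top\Big). \tag{4}
$$

*(c) If all $m_\ell\le2(1-\delta)n$ with $\delta\in(0,1)$, then*
$$
\sigma_n^2\ge\tau\Big(v_{\rm lin}+\frac{\lambda^4b_2\delta^3}{24\pi}\Big)-o(1).
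$$
*With $2n$ neurons, the concatenated ReLU $U_\ell=2^{-1/2}(I_n,-I_n)^\top$ gives $\sigma_n^2\to\tau v_{\rm lin}$.*

We call (4) the **Centered Alternating ResNet**. Its centering is the mean-subtraction step of layer normalization [10]. Its alternation is equivalent to using the skip coefficient $-\alpha$. It adds no parameters, and its nonlinearity does not shrink with $n$.

The value $v_{\rm van}$ agrees with the conditional variance formula of [2]. Formally evaluating that formula at $-\alpha$ gives $v_{\rm alt}$. The content of (a) is that these two values are the extremes.

## 3 Consequences of Theorems 1 & 2 and Comparison to Balanced ResNets

### 3.1 Fluctuations That Cannot Be Removed

**Corollary 3.** *Let $X\sim\mathcal N(0,\tau v_{\rm lin})$ and $t>0$. Admissible networks satisfy*
$$
\limsup_n\,\sup_x\mathbf P(|G-x|\le t)\le\mathbf P(|X|\le t),\qquad
\liminf_n\operatorname{Var}G\ge\tau v_{\rm lin},\qquad
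\liminf_n\frac{\mathbf Ee^{2G}}{(\mathbf Ee^G)^2}\ge e^{\tau v_{\rm lin}},
$$
*where the last two statements assume that the moments exist. The same bounds hold for random branches, independent of $z^0$ and the weights, whose realizations satisfy (A1) and (A2) uniformly.*

Call the last ratio $\mathcal R$. A squared output neuron has relative variance $3\mathcal R-1$, and two squared outputs have correlation $(\mathcal R-1)/(3\mathcal R-1)$. So the exponentially large variance and the correlated outputs found in [2] occur in every admissible architecture.

### 3.2 Fluctuations That Can Be Removed

Balanced ResNets have limiting variance $\tau(v_{\rm lin}+3\lambda^4)$ [2, Theorem 4]. We have
$$
\sum_{k\ge3}a_kb_k<3-8/\pi<0.16\cdot3,
$$
so (4) retains less than 16% of their excess over $\tau v_{\rm lin}$, for every $\alpha$. Summing the series at $\alpha=\lambda=1/\sqrt2$ gives the following values.

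| Architecture | Limiting variance$/\tau$ | Status |
|---|---|---|
| Vanilla | 5.44 | worst for signs or orthogonal $U_\ell$ |
| Balanced | 2.25 | not optimal |
| Alternating | 1.665 | best for signs or orthogonal $U_\ell$ |
| Centered Alternating | 1.556 | best in (2) with $n$ neurons |
| Linear or concatenated ReLU | 1.5 | best among all admissible networks |

These results concern one input at initialization. We make no claim about training.

### 3.3 Why Hypotheses Are Needed

Homogeneity cannot be dropped. For the normalized branch $\Phi_\ell(z)=\sqrt n\,z/|z|$, every $z^\ell$ has law $\gamma$, so $G\to0$ in probability.

Nor can (A1) be dropped. The branch $\Phi_\ell(z)=z\,\mathbf 1\{\max(z_1,z_2)>0\}$ satisfies (A2). With probability $1/4$ it is switched off in every layer, and on that event $G-d\ln\alpha^2\to0$ in probability. This violates the first bound of Corollary 3.

## 4 Proof Ideas for Theorems 1 & 2

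In law, (1) reads $z^{\ell+1}=\alpha z^\ell+\lambda\sqrt{S_\ell(z^\ell)}\,g^{\ell+1}$ with independent $g^\ell\sim\gamma$. Define $y^\ell$ recursively by
$$
z^\ell=y^\ell\prod_{j<\ell}\big(\alpha^2+\lambda^2S_j(y^j)\big)^{1/2}.
$$
Put $\rho_\ell=\alpha(\alpha^2+\lambda^2S_\ell)^{-1/2}$. Homogeneity gives
$$
y^{\ell+1}=\rho_\ell(y^\ell)\,y^\ell+\sqrt{1-\rho_\ell(y^\ell)^2}\;g^{\ell+1}, \tag{5}
$$
$$
G=\sum_{\ell<d}\ln\big(\alpha^2+\lambda^2S_\ell(y^\ell)\big)+\ln\frac{|y^d|^2}n. \tag{6}
$$
Thus $G$ is an additive functional of an Ornstein–Uhlenbeck chain whose correlation is an arbitrary function of its state. We show that such a chain mixes at a rate independent of $n$. We then compare it with a Gaussian chain.

Homogeneity also fixes the component of each summand in (6) along $|y|^2-n$. These components add up to the variable $X$ in Theorem 1. A branch is free to choose its other components, but their sum turns out to be asymptotically independent of $X$.

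For ReLU branches we optimize those other components one Hermite degree at a time. Alternation makes the odd degrees as negatively correlated across layers as possible, and centering removes degree one. A positivity argument shows that $n$ neurons can do no more.

## References

[1] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.

[2] M. Li, M. Nica, D. Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. *NeurIPS*, 2021.

[3] W. Shang, K. Sohn, D. Almeida, H. Lee. Understanding and improving convolutional neural networks via concatenated rectified linear units. *ICML*, 2016.

[4] D. Balduzzi et al. The shattered gradients problem. *ICML*, 2017.

[5] M. Li, M. Nica, D. Roy. The neural covariance SDE. *NeurIPS*, 2022.

[6] A. Gadhikar, R. Burkholz. Dynamical isometry for residual networks. arXiv:2210.02411.

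[7] C. Kogler, T. Schwarz, S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949.

[8] J. Hájek. A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete*, 1970.

[9] Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[10] J. Ba, J. Kiros, G. Hinton. Layer normalization. arXiv:1607.06450.

[11] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[12] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[13] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[14] M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Progr. Probab.* 63, 2011.

[15] S. Sethuraman, S. R. S. Varadhan. A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains. *Electron. J. Probab.*, 2005.

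[16] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[17] P. Delsarte, J. Goethals, J. Seidel. Spherical codes and designs. *Geom. Dedicata*, 1977.

## Appendix A. Proof of Main Results

Norms $\|\cdot\|_s$, inner products and adjoints refer to $\gamma$. We write $h^\circ=h-\gamma(h)$, and $s'$ is the conjugate exponent of $s$. Constants do not depend on $n$ or $\ell$, and $n$ is taken large.

Let $T_\rho h(y)=\mathbf Eh(\rho y+\sqrt{1-\rho^2}g)$ with $g\sim\gamma$. This operator multiplies the degree-$k$ Hermite component $h^{[k]}$ by $\rho^k$. We use three dimension-free inequalities, in which $0<\omega<1$.

- **Hypercontractivity** [11]: $\|T_\omega h\|_2\le\|h\|_{1+\omega^2}$.
- **Reverse hypercontractivity** [12], applied to an indicator: $\gamma\big((T_\omega\mathbf 1_A)^{-t}\big)\le1/\gamma(A)$ for $t=\frac{1-\omega^2}{1+\omega^2}$.
- **The Poincaré inequality** [13]: $\|h^\circ\|_s\le C_s\|\,|\nabla h|\,\|_s$ for $2\le s<\infty$, with $C_2=1$.

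### A.1 Dimension-Free Mixing

Fix $\mathcal I=[\rho_-,\rho_+]$ with $0<\rho_-<\rho_+<1$. An **$\mathcal I$-kernel** is an operator $Ph(y)=(T_{\rho(y)}h)(y)$, where $\rho:\mathbb R^n\to\mathcal I$ is measurable. Define
$$
Mh=\sup_{\rho\in\mathcal I}\big(|T_\rho h|+|\partial_\rho T_\rho h|\big).
$$

**Lemma 4.** *There are $p\in(1,2)$ and $C$, depending only on $\mathcal I$, such that $\|Mh\|_2\le C\|h\|_p$. Moreover, every $\mathcal I$-kernel satisfies*
$$
\|Ph\|_{2s}\le C\|h\|_{ps}\qquad(s\ge1), \tag{7}
$$
$$
\|\ln P\mathbf 1_A\|_2\le C_a\qquad\text{whenever }\gamma(A)\ge a>0. \tag{8}
$$

*Proof.* Choose $\omega\in(\rho_+,1)$ and $p=1+\omega^2$. For each $y$, the map $\rho\mapsto T_\rho h(y)$ is smooth on $(0,1)$. The one-dimensional Sobolev inequality gives
$$
(Mh)^2\le C\sum_{j=0}^2\int_{\mathcal I}|\partial_\rho^jT_\rho h|^2\,d\rho .
$$
Write $T_\rho=T_{\rho/\omega}T_\omega$. For $j\le2$, the multipliers $\partial_\rho^j(\rho/\omega)^k$ are bounded uniformly in $k$ and $\rho\in\mathcal I$. Hence $\|Mh\|_2\le C\|T_\omega h\|_2\le C\|h\|_p$. Since $|Ph|^s\le M(|h|^s)$, (7) follows.

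For (8), let $w=-\ln T_\omega\mathbf 1_A\ge0$. Reverse hypercontractivity gives $\gamma(e^{tw})\le1/a$, so $\|w\|_2\le C_a$. By Jensen's inequality, $0\le-\ln T_\rho\mathbf 1_A\le T_{\rho/\omega}w$. Now apply the maximal bound for the interval $\mathcal I/\omega$. ∎

In particular, $P$ is bounded on $L^s$ for $s\ge2$, and it maps $L^2$ boundedly into $L^q$, where $q:=4/p>2$.

**Lemma 5.** *There are $C,c_1>0$ such that, for all $\mathcal I$-kernels $P_1,\dots,P_k$,*
$$
\|P_k^*\cdots P_1^*\nu\|_2\le Ce^{-c_1k}\|\nu\|_2\qquad\text{if }\gamma(\nu)=0,
$$
$$
\|(P_1\cdots P_kh)^\circ\|_s\le Ce^{-c_1k}\|h^\circ\|_s\qquad\text{if }2\le s\le8.
$$

*Proof.* We combine two norms, in the manner of [14]. Let $\gamma(\nu)=0$ and $\nu\neq0$. The adjoint $P^*$ preserves integrals and does not increase the $L^1$ norm. By duality, Hölder's inequality and Young's inequality, there is a constant $B$ with
$$
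\|P^*\nu\|_2\le C\|\nu\|_{q'}\le\tfrac14\|\nu\|_2+B\|\nu\|_1 .
$$
If $\|\nu\|_2>4B\|\nu\|_1$, this gives $\|P^*\nu\|_2\le\frac12\|\nu\|_2$.

Suppose instead that $\|\nu\|_2\le4B\|\nu\|_1$. After possibly changing the sign of $\nu$, the set $A=\{P^*\nu\le0\}$ has measure at least $1/2$. Then
$$
\|P^*\nu\|_1=2\langle\nu,1-P\mathbf 1_A\rangle\le\|\nu\|_1-2\langle\nu_+,P\mathbf 1_A\rangle .
$$
The probability density $2\nu_+/\|\nu\|_1$ has $L^2$ norm at most $8B$. By Jensen's inequality and (8), the mean of $P\mathbf 1_A$ under this density is at least $\delta_0:=\exp(-8BC_{1/2})$. Hence $\|P^*\nu\|_1\le(1-\delta_0)\|\nu\|_1$.

In both cases $P^*$ contracts the norm $\|\nu\|_1+\frac{\delta_0}{2B}\|\nu\|_2$ by a fixed factor less than one. This norm is equivalent to $\|\nu\|_2$, which proves the first claim.

The second claim for $s=2$ follows by duality. By (7), a product of a fixed number of kernels maps $L^2$ boundedly into $L^8$. Applying this to the leftmost factors proves the claim for long products. Short products are bounded on $L^s$. ∎

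### A.2 Comparison with a Gaussian Chain

Let $[x]$ denote $x$ clipped to $[1/K,K]$. From now on set
$$
F_\ell=\ln(\alpha^2+\lambda^2[S_\ell]),\quad\rho_\ell=\alpha e^{-F_\ell/2}\quad(\ell<d),\qquad F_d(y)=\ln\big[|y|^2/n\big].
$$
Run (5) with these $\rho_\ell$ from $y^0\sim\gamma$, and put $\tilde G=\sum_{\ell=0}^dF_\ell(y^\ell)$. The transition operators $P_\ell$ are $\mathcal I$-kernels for an interval $\mathcal I\ni\alpha$ depending only on $\alpha$ and $K$. Let $f_\ell$ be the density of $y^\ell$ with respect to $\gamma$. Define
$$
r_\ell=\|\rho_\ell\|_2\in\mathcal I,\qquad\epsilon_\ell=\|F_\ell^\circ\|_2,\qquad\Sigma=\sum_{\ell=0}^d\epsilon_\ell^2,\qquad\eta_\ell=\sum_{k=0}^de^{-c_0|k-\ell|}\epsilon_k,
$$
where $4c_0=\min(c_1,\ln(1/\rho_+))$. Then
$$
\epsilon_\ell\le\eta_\ell\le C,\qquad\eta_k\le e^{c_0|k-\ell|}\eta_\ell,\qquad\sum_\ell\eta_\ell^t\le C_t\sum_\ell\epsilon_\ell^t\quad(t\ge1).
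$$
Since $\rho_\ell^2$ is a Lipschitz function of $F_\ell$ with mean $r_\ell^2$, we also have $\|\rho_\ell-r_\ell\|_2\le C\epsilon_\ell$.

We use the martingale decomposition for inhomogeneous chains, as in [15]. Let $V_d=\bar V_d=F_d^\circ$, and define
$$
V_\ell=(F_\ell+P_\ell V_{\ell+1})^\circ,\qquad\bar V_\ell=F_\ell^\circ+T_{r_\ell}\bar V_{\ell+1}.
$$
Then $\tilde G-\mathbf E\tilde G=\sum_{\ell=0}^dD_\ell$, with martingale differences
$$
D_0=V_0(y^0),\qquad D_{\ell+1}=V_{\ell+1}(y^{\ell+1})-P_\ell V_{\ell+1}(y^\ell).
$$

**Lemma 6.** *For some $\kappa\in(0,2/p-1]$ the following hold.*

1. *$\|f_\ell-1\|_{p'}\le C\eta_\ell$.*
2. *$\|(P_\ell-T_{r_\ell})h\|_2\le C\eta_\ell^\kappa\|h\|_2$.*
3. *$\|V_\ell\|_s\le C\eta_\ell^{2/s}$ for $2\le s\le8$.*
4. *$\|V_\ell-\bar V_\ell\|_2\le C\eta_\ell^{1+\kappa}$.*

*Proof.* Pointwise, $|(P_\ell-T_{r_\ell})h|\le|\rho_\ell-r_\ell|\,Mh$. Therefore
$$
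\|(P_\ell-T_{r_\ell})h\|_1\le C\epsilon_\ell\|h\|_p. \tag{9}
$$
Interpolating with $\|(P_\ell-T_{r_\ell})h\|_q\le C\|h\|_2$ proves item 2. We may decrease $\kappa$ because $\eta_\ell$ is bounded.

By (9) and duality, the mean-zero function $\nu_\ell=P_\ell^*1-1$ satisfies $\|\nu_\ell\|_{p'}\le C\epsilon_\ell$. We have $f_0=1$ and
$$
f_{\ell+1}-1=P_\ell^*(f_\ell-1)+\nu_\ell .
$$
Iterating and using Lemma 5 gives $\|f_\ell-1\|_2\le C\eta_\ell$. Since $P_\ell^*$ maps $L^2$ boundedly into $L^{p'}$, one more use of the recursion proves item 1.

Next, $V_\ell=\sum_{k\ge\ell}(P_\ell\cdots P_{k-1}F_k)^\circ$, so
$$
\|V_\ell\|_s\le C\sum_{k\ge\ell}e^{-c_1(k-\ell)}\|F_k^\circ\|_s. \tag{10}
$$
As $F_k$ is bounded, $\|F_k^\circ\|_s\le C\epsilon_k^{2/s}$. This proves item 3.

Finally,
$$
V_\ell-\bar V_\ell=T_{r_\ell}(V_{\ell+1}-\bar V_{\ell+1})+\big((P_\ell-T_{r_\ell})V_{\ell+1}\big)^\circ .
$$
Items 2 and 3 bound its norm by $C\sum_{k\ge\ell}\rho_+^{k-\ell}\eta_k^{1+\kappa}\le C\eta_\ell^{1+\kappa}$. ∎

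The clipped and unclipped chains agree until clipping first occurs. By item 1, (A1) and concentration of $|y|^2/n$,
$$
\mathbf P(G\ne\tilde G)\le\sum_{\ell=0}^d\|f_\ell\|_2\,n^{-3/2}\longrightarrow0 .
$$
It therefore suffices to prove the limit theorems for $\tilde G$.

### A.3 Variance Calculation

The expected conditional covariance of $u(y^{\ell+1})$ and $v(y^{\ell+1})$ given $y^\ell$, and its Gaussian counterpart, are
$$
\mathcal E_\ell(u,v)=\gamma(f_{\ell+1}uv)-\gamma(f_\ell\,P_\ell u\,P_\ell v),\qquad
\bar{\mathcal E}_\ell(u,v)=\langle u,v\rangle-\langle T_{r_\ell}u,T_{r_\ell}v\rangle .
$$
Let $s,t\ge2$ with $1/s+1/t=1/p$. Hölder's inequality and items 1 and 2 of Lemma 6 give
$$
|\mathcal E_\ell(u,v)-\bar{\mathcal E}_\ell(u,v)|\le C\eta_\ell\|u\|_s\|v\|_t+C\eta_\ell^\kappa\|u\|_2\|v\|_2. \tag{11}
$$

Let $\bar\sigma^2$ be the variance of $\sum_\ell F_\ell$ along the Gaussian chain with initial law $\gamma$ and transitions $T_{r_\ell}$. Writing $r_{j,k}=\prod_{j\wedge k\le i<j\vee k}r_i$, we have
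$$
\bar\sigma^2=\sum_{j,k=0}^d\langle F_j^\circ,T_{r_{j,k}}F_k^\circ\rangle=\|\bar V_0\|_2^2+\sum_{\ell<d}\bar{\mathcal E}_\ell(\bar V_{\ell+1},\bar V_{\ell+1}). \tag{12}
$$

**Lemma 7.** *We have $|\operatorname{Var}\tilde G-\bar\sigma^2|\le C\sum_\ell\epsilon_\ell^{2+\kappa}$. Both $\operatorname{Var}\tilde G$ and $\bar\sigma^2$ lie between $c\Sigma$ and $C\Sigma$.*

*Proof.* Apply (11) with $u=v=V_{\ell+1}$ and $s=t=2p$. The first error term is $O(\eta_\ell^{1+2/p})=O(\eta_\ell^{2+\kappa})$. Together with item 4 of Lemma 6, this gives
$$
\mathbf ED_{\ell+1}^2=\bar{\mathcal E}_\ell(\bar V_{\ell+1},\bar V_{\ell+1})+O(\eta_\ell^{2+\kappa}).
$$
Likewise $\mathbf ED_0^2=\|\bar V_0\|_2^2+O(\eta_0^{2+\kappa})$. Summing proves the first claim.

The first expression in (12) is at most $C\Sigma$, which gives both upper bounds. The second expression is at least $(1-\rho_+^2)\sum_\ell\|\bar V_\ell\|_2^2$. Since $\epsilon_\ell\le\|\bar V_\ell\|_2+\|\bar V_{\ell+1}\|_2$, with $\bar V_{d+1}=0$, we get $\bar\sigma^2\ge c\Sigma$.

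Fix a small $\delta>0$ and let $N=\#\{\ell:\epsilon_\ell>\delta\}$. Then
$$
\operatorname{Var}\tilde G\ge(c-C\delta^\kappa)\Sigma-CN\ge\tfrac c2\Sigma-CN .
$$
It remains to show that $\operatorname{Var}\tilde G\ge c_\delta N$.

If $\epsilon_\ell>\delta$, the recursion for $V_\ell$ gives $\|V_j\|_2\ge c\delta$ for some $j\in\{\ell,\ell+1\}$. At least $N/2$ indices $j$ arise in this way. For $j=0$ we have $\mathbf ED_0^2\ge c^2\delta^2$ directly.

Let $j\ge1$. Since $\|V_j\|_4\le C$, Hölder's inequality gives $\|V_j\|_1\ge c_\delta$. The function $V_j$ has mean zero and bounded $L^2$ norm. Hence, for some $a=a(\delta)>0$, both sets $A_\pm=\{\pm V_j\ge a\}$ have measure at least $a$. By Jensen's inequality and (8),
$$
\mathbf ED_j^2\ge4a^2\,\gamma\big(f_{j-1}\,P_{j-1}\mathbf 1_{A_+}\,P_{j-1}\mathbf 1_{A_-}\big)\ge4a^2\exp\big(-2C_a\|f_{j-1}\|_2\big)\ge c_\delta .
$$
Summing over these $j$ completes the proof. ∎

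### A.4 Central Limit Theorem

**Lemma 8.** *Let $\zeta_\ell=\|V_\ell\|_4^4+\eta_\ell\|V_\ell\|_8^4$. If $\sum_\ell\zeta_\ell=o(\Sigma^2)$, then*
$$
(\tilde G-\mathbf E\tilde G)/\sqrt{\operatorname{Var}\tilde G}\Rightarrow\mathcal N(0,1).
$$

*Proof.* Item 1 of Lemma 6 gives, for every $h$,
$$
\mathbf Eh(y^\ell)^2\le\|h\|_2^2+C\eta_\ell\|h\|_4^2. \tag{13}
$$
Taking $h=V_\ell^2$ shows that $\mathbf ED_\ell^4\le C\zeta_\ell$.

The conditional variance of $D_{k+1}$ is $\chi_k(y^k)$ for a function $0\le\chi_k\le P_k(V_{k+1}^2)$. Hence $\|\chi_k\|_2^2+\eta_k\|\chi_k\|_4^2\le C\zeta_{k+1}$. For $j\le k$, apply (13) at time $j$ to $\chi_j$ and to $(P_j\cdots P_{k-1}\chi_k)^\circ$. Lemma 5 and Cauchy–Schwarz then give
$$
\big|\operatorname{Cov}\big(\chi_j(y^j),\chi_k(y^k)\big)\big|\le Ce^{-c_1(k-j)/2}\sqrt{\zeta_{j+1}\zeta_{k+1}} .
$$
Thus $\operatorname{Var}\sum_k\chi_k(y^k)=o(\Sigma^2)$.

Normalize the martingale by $\sqrt{\operatorname{Var}\tilde G}\asymp\sqrt\Sigma$. The sum of the fourth moments of its increments tends to $0$. The sum of their conditional variances tends to $1$ in probability. These two conditions imply asymptotic normality [16, Corollary 3.1]. ∎

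### A.5 The Independent Gaussian Summand

Let $H(y)=|y|^2/n-1$. Then $T_\rho H=\rho^2H$, $\|H\|_2^2=2/n$, and $\|H\|_s\le C_sn^{-1/2}$. The next identity holds whatever the branches are.

**Lemma 9.** *For every $\ell$, $\langle\bar V_\ell,H\rangle=2/n+O(n^{-4})$.*

*Proof.* For bounded measurable $F$, differentiating the Gaussian density gives
$$
n\langle F,H\rangle=\frac d{dt}\Big|_{t=1}\int F(ty)\,d\gamma(y).
$$
By homogeneity, $F_\ell(ty)=\ln(\alpha^2+\lambda^2[t^2S_\ell(y)])$ for $\ell<d$. Its difference quotients near $t=1$ are uniformly bounded. On $\{1/K<S_\ell<K\}$ they converge to $2(1-\rho_\ell^2)$. Therefore
$$
n\langle F_\ell,H\rangle=2(1-r_\ell^2)+O(n^{-3}).
$$
The same argument gives $n\langle F_d,H\rangle=2+O(n^{-3})$.

So $x_\ell=n\langle\bar V_\ell,H\rangle-2$ satisfies $x_d=O(n^{-3})$ and $x_\ell=r_\ell^2x_{\ell+1}+O(n^{-3})$. The claim follows from $r_\ell\le\rho_+<1$. ∎

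*Proof of Theorem 1.* Take $\mu_n=\mathbf E\tilde G$. Along a subsequence, $\Sigma$ either tends to infinity or stays bounded. Item 3 of Lemma 6 gives $\sum_\ell\zeta_\ell\le C\Sigma$. If $\Sigma\to\infty$, Lemmas 7 and 8 therefore give the first alternative. Assume from now on that $\Sigma\le C$.

*Step 1: orthogonality.* Define martingale differences
$$
\Delta_0=0,\qquad\Delta_{\ell+1}=H(y^{\ell+1})-P_\ell H(y^\ell).
$$
They satisfy $\mathbf E\Delta_\ell^4\le Cn^{-2}$. Apply (11) with $s=2$ and $v=H$, and use Lemmas 6 and 9:
$$
\mathbf E\Delta_{\ell+1}^2=\frac{2(1-r_\ell^4)}n+O\Big(\frac{\eta_\ell^\kappa}n\Big),\qquad
\mathbf ED_{\ell+1}\Delta_{\ell+1}=\frac{2(1-r_\ell^4)}n+O\Big(\frac{\eta_\ell^{1+\kappa}}{\sqrt n}+\frac1{n^4}\Big).
$$
Since $\sum_\ell\eta_\ell^2\le C$, Hölder's inequality shows that these errors sum to $O(n^{-\kappa/2})$.

By (A2), $\rho_\ell$ has a median equal to $\alpha+o(1)$. Hence $r_\ell=\alpha+o(1)+O(\epsilon_\ell)$, and we obtain
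$$
\sum_\ell\mathbf E\Delta_\ell^2\to\tau v_{\rm lin},\qquad\sum_\ell\big|\mathbf E\Delta_\ell(D_\ell-\Delta_\ell)\big|\to0. \tag{14}
$$

*Step 2: blocks.* We use Bernstein's blocking method. Let $L=\lceil n^{1/4}\rceil$ and $L'=\lceil\ln^2n\rceil$. Delete the indices whose residues modulo $L$ lie in a cyclic window of length $L'$. By averaging, the window can be chosen to carry at most a fraction $L'/L$ of $\sum_\ell\mathbf E(D_\ell^2+\Delta_\ell^2)$. The deleted parts of both martingales then tend to $0$ in $L^2$.

The remaining indices form $O(n/L)$ blocks of length at most $L$. Let $X_j$ and $Y_j$ be the sums of $\Delta_\ell$ and of $D_\ell-\Delta_\ell$ over block $j$. By (14) and the triangle inequality in $L^4$,
$$
\sum_j\mathbf EX_j^2\to\tau v_{\rm lin},\quad\sum_j\mathbf EX_j^4\le\frac{CL^3}n\to0,\quad\sum_j\mathbf EY_j^2\le C,\quad\sum_j|\mathbf EX_jY_j|\to0. \tag{15}
$$

Consider a function of $(y^i)_{i\le\ell}$ and a function of $(y^i)_{i\ge\ell+L'}$, both bounded by $1$. By the Markov property, Lemma 5 and $\|f_\ell\|_2\le C$, their covariance is $O(e^{-c_1L'})$. Removing one block at a time gives, for fixed $s,t\in\mathbb R$,
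$$
\mathbf E\,e^{i\sum_j(sX_j+tY_j)}=\prod_j\mathbf Ee^{i(sX_j+tY_j)}+o(1). \tag{16}
$$

*Step 3: independence.* First expand $e^{isX_j}=1+isX_j+O(X_j^2)$. In the term linear in $X_j$, expand $e^{itY_j}=1+itY_j+O(|Y_j|^{3/2})$. This gives
$$
\big|\mathbf Ee^{i(sX_j+tY_j)}-\mathbf Ee^{isX_j}\,\mathbf Ee^{itY_j}\big|\le C_{s,t}\Big(|\mathbf EX_jY_j|+(\mathbf EX_j^4)^{\frac12}(\mathbf EY_j^2)^{\frac12}+(\mathbf EX_j^4)^{\frac14}(\mathbf EY_j^2)^{\frac34}\Big).
$$
By (15) and Hölder's inequality, the right sides sum to $o(1)$. Lyapunov's theorem gives $\prod_j\mathbf Ee^{isX_j}\to e^{-\tau v_{\rm lin}s^2/2}$. Using (16) both for $(s,t)$ and for $(0,t)$, we conclude that
$$
\mathbf E\,e^{i\sum_j(sX_j+tY_j)}=e^{-\tau v_{\rm lin}s^2/2}\,\mathbf Ee^{it\sum_jY_j}+o(1).
$$
The sum $\sum_jY_j$ is bounded in $L^2$, so it converges in law along a further subsequence. This is the second alternative. ∎

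*Proof of Corollary 3.* It suffices to work along the subsequences of Theorem 1.

In the first alternative, the supremum of the probabilities tends to $0$, so $\operatorname{Var}G\to\infty$. In the second, $X+Y$ has a continuous distribution function, so the distribution functions converge uniformly. Conditioning on $Y$ gives the first bound. Lower semicontinuity of the variance under weak convergence gives the second.

For the third bound we may assume that $\mathcal R$ is bounded. The Paley–Zygmund and Markov inequalities then place $G-\ln\mathbf Ee^G$ in a fixed bounded interval with probability bounded below. This excludes the first alternative and shows that $\mu_n-\ln\mathbf Ee^G$ is bounded. So $e^{G-\mu_n}$ is bounded in $L^2$. Uniform integrability and Fatou's lemma give
$$
\liminf\mathcal R\ge\frac{\mathbf Ee^{2X}\,\mathbf Ee^{2Y}}{(\mathbf Ee^X)^2(\mathbf Ee^Y)^2}\ge e^{\tau v_{\rm lin}} .
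$$

For random branches, the three bounds hold along every sequence of realizations, hence uniformly over realizations. Now average them, using the law of total variance for the second and Jensen's inequality for the third. ∎

### A.6 The Limit Law for ReLU Branches

We prove the first assertion of Theorem 2. Fix a layer, drop its index, and put $t_{ij}=u_i\cdot u_j$. Then
$$
S(y)=\frac2n\sum_iw_i\,\varphi_+(u_i\cdot y)^2,\qquad\sum_iw_i=n,\qquad\gamma(S)=1,\qquad
\|S^{[k]}\|_2^2=\frac{a_k}{n^2}\sum_{i,j}w_iw_jt_{ij}^k\quad(k\ge1). \tag{17}
$$
The last identity follows by expanding $\langle S^\circ,T_\rho S^\circ\rangle=n^{-2}\sum_{i,j} w_iw_jJ(\rho t_{ij})$ in powers of $\rho$. Homogeneity gives $\langle S,H\rangle=2/n=\|H\|_2^2$. Hence
$$
S^\circ=H+R,\qquad R\perp H. \tag{18}
$$

*Admissibility.* The function $\sqrt S$ is Lipschitz with constant $\sqrt{2/n}\,\|U\|_{\rm op}=o((\ln n)^{-1/2})$. Gaussian concentration gives (A2), and also (A1) with $K=2$. Since $\nabla S=\frac4nU^\top\varphi_+(Uy)$, the Poincaré inequality and (18) give
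$$
2/n\le\|S^\circ\|_2^2\le8\|U\|_{\rm op}^2/n\to0 .
$$

*Higher moments.* Let $\theta=\|U^\top U\|_F/n$, so that $\|S^{[2]}\|_2^2=2\theta^2$. Almost everywhere, $0\preceq\nabla^2S\preceq\frac4nU^\top U$, and so $\|\nabla^2S\|_F\le4\theta$. Apply the Poincaré inequality in $L^8$ to $S$ and to $|\nabla S|$. Then apply it in $L^2$ to each $\partial_iS$. This gives
$$
\|S^\circ\|_8\le C\big(\|\,|\nabla S|\,\|_2+\theta\big)\le C\big(|\gamma(\nabla S)|+\theta\big)\le C\|S^\circ\|_2,
$$
because $|\gamma(\nabla S)|=\|S^{[1]}\|_2$.

*Linearization.* Pointwise, $|F_\ell|\le C|S_\ell^\circ|$ and $|F_\ell-\lambda^2S_\ell^\circ|\le C|S_\ell^\circ|^2$. It follows that, uniformly in $\ell<d$,
$$
\epsilon_\ell\sim\lambda^2\|S_\ell^\circ\|_2,\qquad\|F_\ell^\circ\|_8\le C\epsilon_\ell,\qquad\|F_\ell-\lambda^2S_\ell^\circ\|_2\le C\epsilon_\ell^2 .
$$
The same estimates hold for $F_d$, with $H$ in place of $\lambda^2S_\ell^\circ$. In particular, $\Sigma\ge c$, $\max_\ell\epsilon_\ell\to0$, and $r_\ell\to\alpha$ uniformly.

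By (10), $\|V_\ell\|_8\le C\eta_\ell$. So $\sum_\ell\zeta_\ell\le C\sum_\ell\epsilon_\ell^4=o(\Sigma^2)$, and Lemma 8 applies. Lemma 7 gives $\operatorname{Var}\tilde G\sim\bar\sigma^2\asymp\Sigma$.

On mean-zero functions, $T_{r_{j,k}}-T_{\alpha^{|j-k|}}$ has norm at most $\rho_+^{|j-k|}$. This norm also tends to zero uniformly at each fixed lag $|j-k|$. In (12) we may therefore replace $r_{j,k}$ by $\alpha^{|j-k|}$, linearize $F_\ell^\circ$, and drop $F_d$, at a total cost of $o(\Sigma)$. The result is
$$
\lambda^4\sum_{\ell,\ell'<d}\langle S_\ell^\circ,T_{\alpha^{|\ell-\ell'|}}S_{\ell'}^\circ\rangle=\sigma_n^2, \tag{19}
$$
which is (3). Finally,
$$
\mu_n=\mathbf E\tilde G=\sum_\ell\big(\gamma(F_\ell)+\langle f_\ell-1,F_\ell^\circ\rangle\big)=O(\Sigma)=O(\sigma_n^2).\qquad∎
$$

### A.7 Optimization over ReLU Branches

Insert (18) into (19). The cross terms vanish because $H$ is an eigenfunction of $T_\rho$. The contribution of $H$ is
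$$
\frac{2\lambda^4}n\sum_{\ell,\ell'<d}\alpha^{2|\ell-\ell'|}\longrightarrow\frac{2\lambda^4\tau}{b_2}=\tau v_{\rm lin}.
$$
Therefore
$$
\sigma_n^2=\tau v_{\rm lin}+o(1)+\lambda^4\sum_{k\ge1}\sum_{\ell,\ell'<d}\alpha^{k|\ell-\ell'|}\langle R_\ell^{[k]},R_{\ell'}^{[k]}\rangle. \tag{20}
$$
The Toeplitz matrix $(\alpha^{k|\ell-\ell'|})$ has symbol $(1-\alpha^{2k})/|1-\alpha^ke^{i\vartheta}|^2$. Its spectrum thus lies in $[b_k,1/b_k]$. This gives
$$
\sigma_n^2\ge\tau v_{\rm lin}-o(1)+\lambda^4\sum_{\ell<d}\mathcal X(U_\ell),\qquad\mathcal X(U):=\sum_{k\ge1}b_k\|R^{[k]}\|_2^2, \tag{21}
$$
and an upper bound of the same form with $1/b_k$ in place of $b_k$. We also have, uniformly in $k\ge1$,
$$
\sum_{\ell,\ell'<d}(-\alpha^k)^{|\ell-\ell'|}=d\,b_k+O(1),\qquad\sum_{\ell,\ell'<d}\alpha^{k|\ell-\ell'|}=\frac d{b_k}+O(1). \tag{22}
$$

*Proof of Theorem 2(a).* For orthogonal $U$, (17) and (18) give $R^{[k]}=0$ for even $k$, and $\|R^{[k]}\|_2^2=a_k/n$ for odd $k$. Both bounds follow. If $U_\ell=(\pm1)^\ell I_n$, then $R_\ell=(\pm1)^\ell R_0$, and (20) and (22) show that the bounds are attained. ∎

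*Proof of Theorem 2(b).* We use a positivity argument in the spirit of the linear programming bounds of [17]. Let $\psi(t)=\sum_{k\ge2}a_kb_kt^k$.

Since $b_k=\tanh(\frac k2\ln\frac1\alpha)$, concavity gives $b_k\le kb_2/2$ for $k\ge2$. Hence
$$
\sum_{k\ge3}a_kb_k\le\frac{b_2}2\sum_{k\text{ odd}}ka_k=2b_2=a_2b_2 .
$$
It follows that $\psi\ge0$ on $[-1,1]$.

Discard the nonnegative term $k=1$ from $\mathcal X(U)$, and then discard the off-diagonal pairs $i\ne j$. By (17) and (18),
$$
\mathcal X(U)\ge\frac1{n^2}\sum_{i,j}w_iw_j\psi(t_{ij})-\frac{2b_2}n\ge\frac{\psi(1)}{n^2}\sum_iw_i^2-\frac{2b_2}n\ge\frac1n\sum_{k\ge3}a_kb_k .
$$
The last step uses $\sum_iw_i^2\ge n^2/m\ge n$. With (21), this proves the lower bound.

For the matrices (4), we have $w_i=1$, and $t_{ij}=-1/(n-1)$ for $i\ne j$. So
$$
\|S^{[k]}\|_2^2=\frac{a_k}n\big(1+(-1)^k(n-1)^{1-k}\big).
$$
Thus $R^{[1]}=0$ and $\|R^{[2]}\|_2^2=O(n^{-2})$. Also $\|R^{[k]}\|_2^2=(1+O(n^{-2}))a_k/n$, uniformly for $k\ge3$. Since $R_\ell^{[k]}=(-1)^{k\ell}R_0^{[k]}$, equations (20) and (22) give $\sigma_n^2\to\tau v_{\rm opt}$. ∎

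*Proof of Theorem 2(c).* The concatenated ReLU has $S=|y|^2/n$, so $R=0$ and $\sigma_n^2\to\tau v_{\rm lin}$.

The lower bound is a stable form of the fact that a spherical 3-design in $\mathbb R^n$ has at least $2n$ points [17]. Put
$$
A=\|U^\top U-I_n\|_F,\qquad B=\Big(\sum_{i,j}w_iw_jt_{ij}^3\Big)^{1/2}.
$$
Keeping only degrees two and three gives
$$
n^2\mathcal X(U)\ge2b_2A^2+a_3b_3B^2\ge\tfrac12a_3b_2(A+B)^2. \tag{23}
$$

Let $g\sim\gamma$, $\xi_i=u_i\cdot g$, and $\Gamma=\sum_iw_i\xi_iu_iu_i^\top$. Then $\mathbf E\|\Gamma\|_F^2=B^2$. One of the two signs is taken by at most $m/2\le(1-\delta)n$ of the $\xi_i$. Choose an orthogonal projection $\Pi$ of rank $k=\lceil\delta n\rceil$ that annihilates the corresponding $u_i$.

All remaining terms of $\operatorname{tr}\Pi\Gamma$ have the same sign. Moreover,
$$
\sum_iw_i|\Pi u_i|^2=\operatorname{tr}(\Pi U^\top U)\ge k-\sqrt kA .
$$
Hence, for $t>0$,
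$$
\sqrt k\,\|\Gamma\|_F\ge|\operatorname{tr}\Pi\Gamma|=\sum_iw_i|\xi_i|\,|\Pi u_i|^2\ge t\Big(k-\sqrt kA-\sum_iw_i\mathbf 1\{|\xi_i|<t\}\Big).
$$
Take expectations, use $\mathbf P(|\xi_i|<t)\le t$, and choose $t=k/(2n)\le1$. We obtain $\sqrt k(A+B)\ge k^2/(4n)$, so $(A+B)^2\ge\delta^3n/16$.

By (23), $\mathcal X(U)\ge b_2\delta^3/(24\pi n)$. Inserting this into (21) completes the proof. ∎
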